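# Slow but Complete Learning by Greedy Least Squares in Multi-Product Pricing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study a seller who fits a linear demand model by least squares and charges the prices that are optimal for the fitted model. With one product, this greedy rule is known to settle on a wrong price with positive probability, and existing multi-product policies therefore keep experimenting forever. We first show that with three or more products this is unnecessary: for almost every demand model, the greedy estimates and prices converge almost surely to the correct ones. The only departure from greedy play is a safeguard against inadmissible estimates. It is used finitely often, and it does not rescue the one-product case. We then consider general rewards with vector feedback and show, under a rank condition, that the estimation error is at most $(\log t)^{-1+o(1)}$. Finally, we show that this logarithmic scale is real: starting from information $\lambda$, the greedy rule needs $\exp(\Theta(\sqrt\lambda))$ rounds to double its information in some direction.

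## I. Introduction

Dynamic pricing with unknown demand is a standard model of learning while acting. Its simplest policy is the greedy one, also called certainty equivalence or iterated least squares. In each round the decision maker fits the model and acts as if the fit were exact. Simulations by Anderson and Taylor [1] suggested that such a rule finds the right action. Lai and Robbins [2] proved that it can fail, and den Boer and Zwart [3] proved the same for pricing one product. The phenomenon is known as incomplete learning [4].

In the multi-product problem, the seller posts a vector of prices and observes a vector of demands. Keskin and Zeevi [5] and den Boer [6] obtained sublinear regret by forcing the prices to remain dispersed in every direction. Known positive results for greedy rules rest on other features of a problem. One is a random context that supplies the missing variation [7], [8]. Another is that the data from a fixed action or controller already reveal what is needed to improve it [9]–[11]. Neither is present here, since there are no contexts and a fixed price says nothing about the slopes. To our knowledge, it has remained open whether greedy pricing suffers from incomplete learning when there are several products.

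Our starting point is an idea of Geng and Lai [12] for linear bandits. They observe that reward-seeking actions crowd around one direction, so that estimation depends on what happens orthogonally to it. They supply the orthogonal directions by playing them on purpose. A similar geometry appears here, in the observations as well as the actions. With vector feedback, part of each prediction error is orthogonal to the reward direction. We show that this part pushes the greedy action into the unexplored directions.

In this paper, we prove that greedy pricing learns completely when there are at least three products. The proof goes through a necessary condition for incomplete learning that holds for general smooth rewards. We also give a convergence rate under a rank condition, and matching upper and lower bounds on the logarithm of the time needed to gain information. The results assume Gaussian noise, and the almost sure statements exclude a Lebesgue-null set of parameters. For exactly two products we reduce failure to one degenerate limit, which we do not exclude.

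Our analysis uses the Bayesian embedding of Sternby [13] and Kumar [14]. The mechanism is related to the heavy tails of random linear recursions found by Kesten [15]. Excluding limits by means of persistent noise is in the spirit of Pemantle [16].

Section II gives the model. Section III explains the obstacle with one product and states the results. Section IV gives examples, and Section V concludes. All proofs are in the appendices.

**Notations:** $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. $\mathcal F_t$ is the history before the observation of round $t$, and $\mathbb E_t$ is expectation given $\mathcal F_t$. The letters $c$ and $K$ denote positive constants that may change from line to line. We write $u\asymp v$ if $cv\le u\le Kv$.

## II. Problem Formulation

In round $t=0,1,\ldots$ the decision maker chooses $x_t$ in a compact convex set $\mathcal X\subset\mathbb R^m$ and observes
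$$y_t=\theta^*z_t+\eta_t\in\mathbb R^n,\qquad z_t=(1,x_t),\qquad \theta^*=[a^*\ B^*].$$
The noise vectors are i.i.d. $N(0,\Omega)$, where $\Omega\succ0$ need not be known. The reward of action $x$ under $\theta=[a\ B]$ is $r(x,a+Bx)$ for a known smooth function $r$. The parameter $\theta^*$ lies in a known bounded open set $\Theta$.

We assume the following on a neighborhood of the closure $\bar\Theta$.

- The reward has a maximizer $x(\theta)$ that is interior to $\mathcal X$ and smooth in $\theta$.
- The Hessian of $x\mapsto r(x,a+Bx)$ at the maximizer, written $-H(\theta)$, is negative definite.
- The *reward direction* $\nu(\theta)=\nabla_yr$, evaluated at the maximizer, is nonzero.

Let $P(\theta)$ be the orthogonal projection of $\mathbb R^n$ onto $\nu(\theta)^\perp$. Let $M(\theta)=\nabla^2_{xy}r+B^T\nabla^2_{yy}r\in\mathbb R^{m\times n}$, also evaluated at the maximizer. Differentiating the optimality condition $\nabla_xr+B^T\nabla_yr=0$ gives
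$$H\,dx=dB^T\nu+M(da+dB\,x).\tag{1}$$

The **pricing problem** with $n$ products has $m=n$ and $r(x,y)=x^Ty$. Known unit costs can be absorbed by shifting $x$. In this case
$$H=-(B+B^T),\qquad x(\theta)=H^{-1}a,\qquad \nu=x(\theta),\qquad M=I.\tag{2}$$

The regret $R_T$ is the reward lost in the first $T$ rounds relative to playing $x(\theta^*)$. Learning is *complete* if the estimates converge to $\theta^*$.

## III. Algorithms and Performances

Given an initial estimate $\hat\theta_0$ and a matrix $V_0\succ0$, the least squares estimator is
$$\hat\theta_t=[\hat a_t\ \hat B_t]=\Big(\hat\theta_0V_0+\sum_{s<t}y_sz_s^T\Big)V_t^{-1},\qquad V_t=V_0+\sum_{s<t}z_sz_s^T.$$
We write
$$\Sigma_t=V_t^{-1}=\begin{pmatrix}\Sigma^{00}_t&h_t^T\\ h_t&C_t\end{pmatrix}.$$
The $m\times m$ block $C_t$ measures the uncertainty about the slopes. It decreases to a limit $C_\infty$, whose range describes the directions that are never fully explored.

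**Algorithm 1 (greedy least squares).** Fix a cyclic list of $m+1$ affinely independent actions. In each round $t$:

1. If $\hat\theta_t\in\Theta$, play $x_t=x(\hat\theta_t)$.
2. Otherwise, play the next action of the list. We call this the *safeguard*.

Some convention is needed in the second case, since the fitted reward may then have no interior maximizer. The counterexamples in [2], [3] clip the action and become stuck on the boundary. The safeguard removes that failure. The question is whether the rule can become stuck while its estimates are admissible.

Two of our results concern a standard initial condition. A **$\lambda$-start** has a fixed $\hat\theta_0\in\Theta$ and
$$V_0=\lambda^2z_0z_0^T+\lambda\,\mathrm{diag}(0,I),\qquad z_0=(1,x(\hat\theta_0)).$$
This corresponds to $\lambda^2$ past observations centered at the current greedy action, with information $\lambda$ about each slope. Let
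$$\tau=\inf\{t:\lambda_{\min}(C_t)<1/(2\lambda)\}$$
be the first time the information has doubled in some direction. We denote by $\mathsf P$ the law under which
$$\theta^*=\hat\theta_0+\Omega^{1/2}\,\Xi\,\Sigma_0^{1/2},$$
where $\Xi$ has i.i.d. standard normal entries.

### A. Challenges of Existing Algorithms

With scalar feedback, the safeguard does not prevent incomplete learning. The following variant of the classical negative results shows this for Algorithm 1.

**Theorem 1.** *Let $m=n=1$ and use a $\lambda$-start. With $\mathsf P$-probability tending to one as $\lambda\to\infty$, the safeguard is never used, $\tau=\infty$, and $\hat B_t$ does not converge to $B^*$.*

*Proof:* See Appendix B.

We now explain informally why more outputs change the outcome. Let $q_t=z_t^T\Sigma_tz_t$ and $D_t=h_t+C_tx_t$. The scalar $q_t$ is at least of order $1/t$. The vector $D_t$ equals $C_t$ times the deviation of $x_t$ from the average past action. By (1), a prediction error $e$ moves the greedy action by about
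$$H^{-1}(D_t\nu^T+q_tM)\,e.$$

If $n=1$, the two terms cancel when $D_t=-q_tM/\nu$, and the action stops responding to the data. If $n\ge2$, the orthogonal component $Pe$ enters only the second term, so no value of $D_t$ can cancel it.

The resulting perturbations have size $1/t$. They are square summable, so on their own they add only finite information. However, the first term multiplies $D_t$ by a random factor of mean one in every round. Such a fair game turns a stake of $1/t$ into a constant with probability of order $1/t$. Since $\sum1/t=\infty$, one expects large deviations to keep occurring for as long as a direction remains unexplored.

### B. Performance Analysis

Our first result restricts the possible limits for any reward function.

**Theorem 2.** *Fix $\hat\theta_0$ and $V_0\succ0$. For Lebesgue-almost every $\theta^*\in\Theta$, the following hold almost surely.*

1. *The safeguard is used finitely often, and $\hat\theta_t$ converges to some $\hat\theta_\infty\in\bar\Theta$.*
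2. *If $C_\infty=0$, then $\hat\theta_\infty=\theta^*$.*
3. *$C_\infty H^{-1}MP=0$, where $H$, $M$ and $P$ are evaluated at $\hat\theta_\infty$.*

*Proof:* See Appendix C.

The third statement is empty when $n=1$, because then $P=0$. In the pricing problem it leaves room for at most one unexplored direction. A separate argument removes that direction.

**Theorem 3 (Complete learning).** *Consider the pricing problem with $n\ge3$ products, and fix $\hat\theta_0$ and $V_0\succ0$. For Lebesgue-almost every $\theta^*\in\Theta$, almost surely,*
$$\hat\theta_t\to\theta^*,\qquad x_t\to x(\theta^*),\qquad R_T/T\to0.$$
*For $n=2$, the same holds outside the event that $C_\infty$ is a positive multiple of $\hat a_\infty\hat a_\infty^T$.*

*Proof:* See Appendix D.

When the third statement of Theorem 2 leaves no room at all, we obtain a rate.

**Theorem 4.** *Suppose that the $(m+1)\times n$ matrix $\binom{M}{\nu^T}$ has rank $m+1$ on $\bar\Theta$. Fix $\hat\theta_0$ and $V_0\succ0$. For Lebesgue-almost every $\theta^*\in\Theta$, almost surely,*
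$$\|\hat\theta_t-\theta^*\|^2\le(\log t)^{-2+o(1)},\qquad R_T\le T(\log T)^{-2+o(1)}.$$

*Proof:* See Appendix E.

Theorems 2–4 also cover ordinary least squares started from $m+1$ affinely independent pilot actions. The pilot estimate $\hat\theta_0$ has a density, so Fubini's theorem applies.

The last result shows that information does grow on the scale $(\log t)^2$. Its hypothesis $MP\neq0$ holds in the pricing problem for every $n\ge2$.

**Theorem 5 (Time needed to learn).** *Use a $\lambda$-start. Suppose that $MP\ne0$ at $\hat\theta_0$ and that $H(\hat\theta_0)$ has distinct eigenvalues. For every $\delta>0$ there are $c_\delta,K_\delta>0$ such that, for all large $\lambda$,*
$$\mathsf P\big(c_\delta\sqrt\lambda\le\log\tau\le K_\delta\sqrt\lambda\big)\ge1-\delta.$$
*In the pricing problem there are also $c_1,c_2>0$ such that, for all large $\lambda$ and $T=\lfloor e^{c_1\sqrt\lambda}\rfloor$,*
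$$\mathbb E\big[R_T\mathbf 1\{\theta^*\in\Theta\}\big]\ge c_2\,T/(\log T)^2.$$

*Proof:* See Appendix F.

## IV. Examples

In this section, we give two models that satisfy the rank condition of Theorem 4.

*Unknown operating cost.* A seller of $m\ge1$ products also observes a noisy operating cost and regresses it on the prices. Then $n=m+1$ and $r(x,y)=\sum_{i\le m}x_iy_i-y_{m+1}$. Hence $M=[I\ \,0]$ and $\nu=(x,-1)$, and the rank condition always holds. Even a single product is then learned completely.

*One price and two markets.* Let $r(x,y)=(x-\gamma_1)y_1+(x-\gamma_2)y_2$, where $\gamma_1,\gamma_2$ are known unit costs. Then $M=(1,1)$ and $\nu=(x-\gamma_1,x-\gamma_2)$, so the rank condition holds exactly when $\gamma_1\ne\gamma_2$. When the costs are equal, the greedy price depends only on total demand, as in the one-product problem.

## V. Conclusion

In this paper, we have shown that incomplete learning in greedy pricing does not extend from one product to three or more. The prediction error orthogonal to the reward direction supplies the exploration. It does so very slowly, so deliberate experimentation remains valuable for speed even where it is not needed for consistency.

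Two questions remain open. The first is whether the exceptional limit for two products has probability zero. The second is whether the almost sure rate of Theorem 4 holds in the plain pricing problem, which does not satisfy the rank condition.

## Appendix A: Preliminary Lemmas

All proofs are carried out under $\mathsf P$. The law of $\theta^*$ is equivalent to Lebesgue measure. Hence a $\mathsf P$-almost sure statement holds almost surely for almost every fixed $\theta^*$. Constants may depend on the model and on an upper bound for $\|\Sigma_0\|$. For a $\lambda$-start they may depend on $\hat\theta_0$ but not on $\lambda$. We write $H_t=H(\hat\theta_t)$, and similarly for $M$, $\nu$ and $P$.

By the Kalman filter equations, the law of $\theta^*$ given $\mathcal F_t$ is that of $\hat\theta_t+\Omega^{1/2}\Xi\Sigma_t^{1/2}$. The normalized innovation $\xi_t=(y_t-\hat\theta_tz_t)/\sqrt{1+q_t}$ is $N(0,\Omega)$ and independent of $\mathcal F_t$. With $g_t=\Sigma_tz_t/\sqrt{1+q_t}$,
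$$\hat\theta_{t+1}=\hat\theta_t+\xi_tg_t^T,\qquad \Sigma_{t+1}=\Sigma_t-g_tg_t^T.\tag{3}$$

Let $N_t=N_0+t$ be the top left entry of $V_t$. Put $\omega_t=1/N_t$ and $\phi_t=|D_t|+q_t$. Block inversion gives
$$q_t=\omega_t+D_t^TC_t^{-1}D_t,\qquad\text{so that}\qquad q_t\ge\omega_t,\quad |D_t|^2\le\|C_t\|q_t.\tag{4}$$
We have $q_t\le K$ and $\Sigma_tz_t=(q_t-x_t^TD_t,\,D_t)$, so $|g_t|\asymp\phi_t$. Taking traces in (3) yields
$$\sum_{t\ge0}\phi_t^2\le K,\qquad \sum_{t\ge s}|D_t|^2\le K\|C_s\|.\tag{5}$$

We extend $x(\cdot)$ and $H(\cdot)^{-1/2}$ from $\bar\Theta$ to smooth compactly supported functions. When a process is stopped at a time with $\hat\theta_t\notin\Theta$, its terminal values of $D_t$ and $q_t$ are computed from the extended $x(\hat\theta_t)$. Identity (4) remains true for these values. The symbol $O^*(u)$ denotes a quantity of norm at most $Ku(1+|\xi_t|^2)$.

**Lemma 1.** *Let $\hat\theta_t\in\Theta$ and $\|C_t\|\le\mu\le K$. Let $\Psi_t=\Psi(\hat\theta_t,C_t/\mu)$, where the matrix function $\Psi$ and its first two derivatives are bounded when the second argument has norm at most one. Put $Y_t=\Psi_tD_t$ and*
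$$L_t=\frac{H_t^{-1}(D_t\nu_t^T+q_tM_t)}{\sqrt{1+q_t}},\qquad \rho_t=\frac{|D_t|^3}{\mu}+(\mu+|D_t|)\phi_t^2.$$
*There are $\mathcal F_t$-measurable $E_t$ and $e_t$, of norm at most $K|D_t|\phi_t$, such that*
$$Y_{t+1}=\frac{Y_t}{1+q_t}+(\Psi_tC_tL_t+E_t)\xi_t+O^*(\rho_t),\tag{6}$$
$$q_{t+1}=\frac{q_t}{1+q_t}+e_t^T\xi_t+O^*\big((\mu+|D_t|)\phi_t^2\big).\tag{7}$$

*Proof:* Let $\Delta=x(\hat\theta_{t+1})-x(\hat\theta_t)$. By (1) and (3), $|\Delta|\le K\phi_t|\xi_t|$ and $\Delta=L_t\xi_t+O^*(\phi_t^2)$. Since $\Sigma_{t+1}z_t=\Sigma_tz_t/(1+q_t)$, we have exactly
$$D_{t+1}=\frac{D_t}{1+q_t}+C_{t+1}\Delta,\qquad q_{t+1}=\frac{q_t+2D_t^T\Delta}{1+q_t}+\Delta^TC_{t+1}\Delta.\tag{8}$$
The second identity gives (7).

Next, $\|C_{t+1}-C_t\|\le|D_t|^2\le\mu q_t$. Hence $\|\Psi_{t+1}-\Psi_t\|\le K\phi_t(1+|\xi_t|)$, and
$$\Psi_{t+1}C_{t+1}\Delta=\Psi_tC_tL_t\xi_t+O^*(\mu\phi_t^2).$$
Taylor's formula also gives
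$$\Psi_{t+1}D_t=Y_t+\partial_\theta\Psi[\xi_tg_t^T]D_t+O^*\big(|D_t|\phi_t^2+|D_t|^3/\mu\big).$$
The middle term, divided by $1+q_t$, defines $E_t\xi_t$. Together with (8), this proves (6). ∎

The next lemma provides a Lipschitz potential whose expected gain under multiplicative noise is the same at every scale.

**Lemma 2.** *Let $F_\omega(y)=|y|-\omega\log(1+|y|/\omega)$ for $\omega>0$. This function is convex and 1-Lipschitz in $y$, is nonincreasing in $\omega$, and satisfies $0\le F_\omega(y)\le|y|$. For every matrix $\Gamma$ and $\xi\sim N(0,\Omega)$,*
$$\mathbb EF_\omega(y+\Gamma\xi)\ge F_\omega(y)+c\,\omega\min\Big\{1,\frac{\|\Gamma\|}{|y|+\omega}\Big\}^2.$$

*Proof:* The radial derivative is $|y|/(|y|+\omega)$. The Hessian has radial eigenvalue $\omega/(|y|+\omega)^2$ and tangential eigenvalue $1/(|y|+\omega)$, so it is at least $\omega(|y|+\omega)^{-2}I$. Also, $\omega\log(1+|y|/\omega)$ is nondecreasing in $\omega$. This proves the first claims.

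The map $u\mapsto\mathbb EF_\omega(y+u\Gamma\xi)$ is even and convex, so we may shrink $\Gamma$ until $\|\Gamma\|\le|y|+\omega$. The first order Taylor term has mean zero. The remainder is always nonnegative, and it is at least $\omega|\Gamma\xi|^2/(8(|y|+\omega)^2)$ when $|\xi|\le1$. Finally, $\mathbb E[|\Gamma\xi|^2\mathbf 1\{|\xi|\le1\}]\ge c\|\Gamma\|^2$. ∎

For $\kappa>0$, fix a smooth $\chi:\mathbb R\to[0,1]$ that is zero on $(-\infty,\kappa]$ and one on $[2\kappa,\infty)$. Applied to eigenvalues, it defines a smooth map on symmetric matrices. Put
$$S_t=H_t^{-1/2}C_tH_t^{-1/2},\qquad \Psi_t=\chi(S_t/\mu)H_t^{-1/2}.\tag{9}$$
Thus $\Psi_t$ keeps the directions whose uncertainty is of order $\mu$.

**Lemma 3.** *Let $0<\mu\le\max\{1,\|\Sigma_0\|\}$, and let $s\le\sigma$ be stopping times. Suppose that $\|C_s\|\le\mu$ and $q_s\le\mu^2$. Suppose also that $\hat\theta_t\in\Theta$ and $\|\Psi_tM_tP_t\|\ge\kappa$ for $s\le t<\sigma$. Then on $\{s<\infty\}$, with $K$ depending also on $\kappa$,*
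$$\mathbb E_s\log(N_\sigma/N_s)\le K\mu^{-1/2}.$$

*Proof:* By monotone convergence we may assume that $\sigma-s$ is bounded. All sums run over $s\le t<\sigma$.

*Step 1: a bound on $q_t$.* We claim that
$$\mathbb E_s\Big[q_\sigma+\sum q_t^2\Big]\le K\mu^2.\tag{10}$$
By (4), $|D_t|^3\le\mu q_t|D_t|$ and $|D_t|\le K\sqrt\mu$. Hence (7) gives
$$\mathbb E_tq_{t+1}\le q_t-\frac{q_t^2}{1+q_t}+K\mu|D_t|^2+K\sqrt\mu\,q_t^2.$$
If $\mu$ is below a small constant, the last term is at most half of the negative term. Summing and using (5) then gives (10). Otherwise, (10) follows directly from (5) and $q_\sigma\le K$.

*Step 2: the noise cannot cancel.* Let $Y_t=\Psi_tD_t$ and $Q_t=Y_t\nu_t^T+q_t\Psi_tM_t$. Since $S_t$ commutes with $\chi(S_t/\mu)$,
$$\Psi_tC_tL_t=S_tQ_t/\sqrt{1+q_t}.$$
Because $\nu_t^TP_t=0$, we have $\|Q_t\|\ge\|Q_tP_t\|\ge\kappa q_t$. It follows that $|Y_t||\nu_t|\le\|Q_t\|+Kq_t\le K\|Q_t\|$. The columns of $Q_t$ lie in the spectral subspace on which $S_t\succeq\kappa\mu I$. With $q_t\ge\omega_t$, this yields
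$$\|\Psi_tC_tL_t\|\ge c\mu(|Y_t|+\omega_t).$$

*Step 3: growth of the potential.* Let $\Gamma_t=\Psi_tC_tL_t+E_t$. By Step 2,
$$\frac{\|\Gamma_t\|}{|Y_t|+\omega_t}\ge\Big(c\mu-\frac{K\phi_t^2}{\omega_t}\Big)_+,$$
where we decrease $c$ so that $c\mu\le1$. By (4), $\rho_t\le K(q_t|D_t|+\mu\phi_t^2)$. Thus (6) reads
$$Y_{t+1}=Y_t+\Gamma_t\xi_t+O^*(q_t|D_t|+\mu\phi_t^2).$$
Put $\Phi_t=F_{\omega_t}(Y_t)$. Lemma 2 and the inequality $(u-v)_+^2\ge u^2-2uv$ for $u,v\ge0$ give
$$\mathbb E_t\Phi_{t+1}\ge\Phi_t+c\mu^2\omega_t-K(q_t|D_t|+\mu\phi_t^2).$$
Now $0\le\Phi_t\le K\sqrt{\mu q_t}$. Summing, and using (5), (10) and the Cauchy–Schwarz inequality, we obtain
$$c\mu^2\,\mathbb E_s\sum\omega_t\le K\,\mathbb E_s\Big[\sqrt{\mu q_\sigma}+\sum q_t|D_t|+\mu\sum\phi_t^2\Big]\le K\mu^{3/2}.$$
The lemma follows because $\sum\omega_t\ge\log(N_\sigma/N_s)$. ∎

For a $\lambda$-start we always take $\mu=1/\lambda$. Then $C_0=\mu I$, $D_0=0$, $q_0=\omega_0=\mu^2$ and $\operatorname{tr}\Sigma_0\le K\mu$. For any fixed ball $\mathcal B\subset\Theta$ centered at $\hat\theta_0$, Doob's inequality gives
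$$\mathsf P(\hat\theta_t\notin\mathcal B\text{ for some }t)\le K\mu.\tag{11}$$

## Appendix B: Proof of Theorem 1

Let $b=\epsilon\mu^{3/2}$ for a small constant $\epsilon$, and let $\lambda$ be large. Let $\sigma$ be the first time that $|D_t|>b$, or $C_t<\mu/2$, or $\hat\theta_t\notin\mathcal B$. Define $Z_t=D_t+q_tM_t/\nu_t$, with $M/\nu$ extended smoothly as before.

For $t<\sigma$, (4) gives $q_t\le\omega_t+2b|D_t|/\mu$. Hence $\phi_t\le K(|Z_t|+\omega_t)$, $\phi_t\le\mu$ and $|Z_t|\le Kb$. Apply Lemma 1 with $\Psi=1$ and expand $M/\nu$ to first order. This gives
$$Z_{t+1}=\frac{Z_t}{1+q_t}+\Big(\frac{C_t\nu_tZ_t}{H_t\sqrt{1+q_t}}+O(\phi_t^2)\Big)\xi_t+O^*(\rho_t),$$
where the coefficient of $\xi_t$ is $\mathcal F_t$-measurable. We have $\phi_t^2\le K(b|Z_t|+\omega_t^2)$ and $\rho_t\le K(\epsilon^2\mu^2|Z_t|+\omega_t^2)$. Therefore
$$Z_{t+1}=\frac{Z_t}{1+q_t}\big(1+\ell_t\xi_t+O^*(\epsilon^2\mu^2)\big)+O^*(\omega_t^2),$$
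where $\ell_t$ is $\mathcal F_t$-measurable and $|\ell_t|\asymp\mu$.

Let $p=0.9$. For all real $w$ we have $|1+w|^p\le1+pw-cw^2+K|w|^3$, and $|\cdot|^p$ is subadditive. Fixing $\epsilon$ small enough, we get
$$\mathbb E_t|Z_{t+1}|^p\le(1-c\mu^2)|Z_t|^p+K\omega_t^{1.8}.$$
Since $|Z_0|\le K\mu^2$ and $\sum\omega_t^{1.8}\le K\mu^{1.6}$,
$$\mathbb E\big[|Z_\sigma|^p\mathbf 1\{\sigma<\infty\}\big]+c\mu^2\,\mathbb E\sum_{t<\sigma}|Z_t|^p\le K\mu^{1.6}.$$
It follows that
$$\mathsf P(\sigma<\infty,\ |Z_\sigma|>b/2)\le K\mu^{1/4},\qquad \mathbb E\sum_{t<\sigma}\phi_t^2\le K(b^{1.1}\mu^{-0.4}+\mu^2)\le K\mu^{5/4}.$$

We now bound each way in which $\sigma$ can be finite.

- Leaving $\mathcal B$ has probability at most $K\mu$, by (11).
- The event $C_\sigma<\mu/2$ requires $\sum_{t<\sigma}D_t^2>\mu/2$, so it has probability at most $K\mu^{1/4}$.
- The event $|D_\sigma|>\mu^{5/4}$ requires, by (8), that $K\mu\phi_t|\xi_t|>\mu^{5/4}/2$ for some $t<\sigma$. By Chebyshev's inequality it has probability at most $K\mu^{3/4}$.
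- In the remaining case, $b<|D_\sigma|\le\mu^{5/4}$ and $C_\sigma\ge\mu/2$. Then $q_\sigma\le\mu^2+2\mu^{1/4}|D_\sigma|$, so $|Z_\sigma|>b/2$.

Thus $\mathsf P(\sigma=\infty)\to1$. On this event the safeguard is never used and $C_\infty\ge\mu/2$. The law of $B^*$ given $\mathcal F_\infty$ is then a nondegenerate Gaussian, so $\lim\hat B_t\ne B^*$ almost surely on this event. ∎

## Appendix C: Proof of Theorem 2

The martingale $\hat\theta_t=\mathbb E_t\theta^*$ converges almost surely. Given $\mathcal F_\infty$, the mean squared Frobenius error of its limit is $\operatorname{tr}\Omega\cdot\operatorname{tr}\Sigma_\infty$. Hence $\hat\theta_\infty=\theta^*$ on $\{\Sigma_\infty=0\}$.

Writing $(1,0)=z_t-(0,x_t)$ shows that
$$\operatorname{tr}\Sigma_t\le K(q_t+\|C_t\|).\tag{12}$$
Since $q_t\to0$ by (5), $C_\infty=0$ implies $\Sigma_\infty=0$. This proves the second statement.

If the safeguard is used infinitely often, then every action of the list is played infinitely often, so $\Sigma_\infty=0$ and $\hat\theta_t\to\theta^*$. When $\theta^*$ lies in the open set $\Theta$, the safeguard would then eventually stop, which is a contradiction. This proves the first statement.

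For the third, take $\mu=\|\Sigma_0\|$. For each integer $s$ and rational $\kappa>0$, let $\sigma_{s,\kappa}$ be the first $t\ge s$ at which $\hat\theta_t\notin\Theta$ or $\|\Psi_tM_tP_t\|<\kappa$. By Lemma 3, $\sigma_{s,\kappa}$ is almost surely finite on $\{q_s\le\mu^2\}$.

Suppose that the safeguard is used finitely often and $C_\infty H^{-1}MP\ne0$ at the limit. Let $\Pi$ be the orthogonal projection onto the range of $S_\infty$. Then $\Pi H^{-1/2}MP\ne0$. For small $\kappa$ we have $\chi(S_\infty/\mu)=\Pi$ and $\|\Pi H^{-1/2}MP\|>\kappa$. By continuity, $q_s\le\mu^2$ and $\sigma_{s,\kappa}=\infty$ for all large $s$. This event therefore lies in a countable union of null events. ∎

## Appendix D: Proof of Theorem 3

Let $\mathcal E$ be the event that $\theta^*\in\Theta$ and $C_\infty\ne0$. On $\{\theta^*\in\Theta\}\setminus\mathcal E$, all the conclusions follow from Theorem 2 and continuity.

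On $\mathcal E$, Theorem 2 and (2) show that every $v$ in the range of $C_\infty$ has $H^{-1}v$ parallel to $x_\infty=x(\hat\theta_\infty)$. Thus $v$ is parallel to $Hx_\infty=\hat a_\infty$, and $C_\infty=\gamma\hat a_\infty\hat a_\infty^T$ for some $\gamma>0$. This proves the statement for $n=2$.

Now let $n\ge3$. We show that $\mathsf P(\mathcal E)=0$. Since $D_t\to0$, on $\mathcal E$ we have
$$h_\infty=-C_\infty x_\infty=-\gamma\,(x_\infty^THx_\infty)\,\hat a_\infty.\tag{13}$$
So $h_\infty$ is a nonzero multiple of $\hat a_\infty$. Write $g_t=(\alpha_t,\beta_t)$ with $\alpha_t\in\mathbb R$. By (3),
$$\hat a_{t+1}=\hat a_t+\alpha_t\xi_t,\qquad h_{t+1}=h_t-\alpha_t\beta_t,\qquad \Sigma^{00}_{t+1}=\Sigma^{00}_t-\alpha_t^2.$$
Let $\bar a_t,\bar h_t,\bar\xi_t$ be the images of $\hat a_t,h_t,\xi_t$ under $\Omega^{-1/2}$. Let $d_t$ be the distance from $\bar a_t$ to $\mathbb R\bar h_t$. By (13), $d_t\to0$ on $\mathcal E$.

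*Step 1: on $\mathcal E$, $d_t>0$ for all large $t$.* The vector $h_{t+1}$ is $\mathcal F_t$-measurable. If $\alpha_t\ne0$, then $\bar a_{t+1}$ has a conditional density, so $d_{t+1}>0$ almost surely. If $\alpha_t=0$, then $d_{t+1}=d_t$. It remains to exclude the case that every $\alpha_t$ is zero.

In that case $\hat a_t$, $h_t$ and $\Sigma_t^{00}$ are constant, and $\Sigma_0^{00}+h_0^Tx_t=0$ for all $t$. By (13), $\hat a_0^Tx_t$ is constant. Hence $\hat a_0^TH_t^{-1}\hat a_0$ is constant for all large $t$.

However, $H_{t+1}=H_t-\xi_t\beta_t^T-\beta_t\xi_t^T$. At a greedy round with $\alpha_t=0$, the quantity $\hat a_0^TH_{t+1}^{-1}\hat a_0$ is a rational function of $\xi_t$ with gradient $2(x_t^T\beta_t)x_t$ at zero. This gradient is nonzero, because $x_t\ne0$ and $x_t^T\beta_t=z_t^Tg_t>0$. A nonconstant rational function takes any given value with probability zero, so this case is null.

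*Step 2: $d_t$ cannot tend to zero.* Fix an integer $s$ and a rational $\epsilon>0$, and condition on $\mathcal F_s$ with $d_s>0$. Let $\sigma$ be the first $t\ge s$ at which $|\bar a_t|>1/\epsilon$ or $\min\{|\bar h_t|,|\bar h_{t+1}|\}<\epsilon$. Let $\Pi_t$ be the projection onto $\bar h_t^\perp$. For $s\le t<\sigma$,
$$\big||\Pi_{t+1}\bar a_t|-d_t\big|\le K\epsilon^{-2}|\alpha_t||\beta_t|.$$

Choose an $\mathcal F_t$-measurable unit vector $u_t\in\bar h_{t+1}^\perp$ with $\Pi_{t+1}\bar a_t=|\Pi_{t+1}\bar a_t|u_t$. Define
$$w_t=\frac{|\Pi_{t+1}\bar a_t|-d_t}{\alpha_t}\,u_t,$$
with $w_t=0$ if $\alpha_t=0$ or $t\ge\sigma$. For $s\le t<\sigma$ we then have
$$d_{t+1}=\big|d_tu_t+\alpha_t\Pi_{t+1}(\bar\xi_t+w_t)\big|.$$

By (5), $\sum|w_t|^2\le K\epsilon^{-4}$. The density $\exp(-\sum w_t^T\bar\xi_t-\frac12\sum|w_t|^2)$ therefore defines a law $\mathsf Q$ equivalent to $\mathsf P$ on $\mathcal F_\infty$. Under $\mathsf Q$, the vector $\bar\xi_t+w_t$ is conditionally standard normal. Its projection is an isotropic Gaussian on the space $\bar h_{t+1}^\perp$, which contains $u_t$ and has dimension $n-1\ge2$.

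In dimension at least two, $-\log|\cdot|$ is superharmonic. An isotropic Gaussian is a mixture of uniform laws on spheres, so
$$\mathbb E^{\mathsf Q}_t[-\log d_{t+1}]\le-\log d_t,\qquad \mathbb E_t^{\mathsf Q}\,d_{t+1}^2=d_t^2+(n-1)\alpha_t^2.$$
Hence $d_t^2-\log d_t+(n-1)\Sigma_t^{00}$, stopped at $\sigma$, is a nonnegative $\mathsf Q$-supermartingale. It has a finite limit. Thus $\{\sigma=\infty,\ d_t\to0\}$ is null under $\mathsf Q$, and so under $\mathsf P$.

By (13) and Step 1, almost every outcome in $\mathcal E$ has $d_s>0$, $\sigma=\infty$ and $d_t\to0$ for some pair $(s,\epsilon)$. Therefore $\mathsf P(\mathcal E)=0$. ∎

## Appendix E: Proof of Theorem 4

The rank condition implies that $MP$ has full row rank. By compactness, $|v^TH^{-1/2}MP|\ge c|v|$ on $\bar\Theta$. We can therefore fix $\kappa$, independent of $\mu$, such that (9) satisfies $\|\Psi_tM_tP_t\|\ge\kappa$ whenever $\hat\theta_t\in\Theta$ and $\|C_t\|>\mu/2$.

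For $j\ge1$, put $\mu_j=2^{-j}$ and define three stopping times:

- $\tau_j$ is the first time that $\|C_t\|\le\mu_j$.
- $s_j$ is the first $t\ge\tau_j$ with $q_t\le\mu_j^2$.
- $\sigma_j$ is the first $t\ge s_j$ with $\hat\theta_t\notin\Theta$ or $\|C_t\|\le\mu_j/2$.

On $\{\theta^*\in\Theta\}$, Theorem 2 gives $C_\infty=0$, so these times are finite. They tend to infinity because every $C_t$ is positive definite. By (5), $s_j\le\tau_j+K\mu_j^{-4}$.

Lemma 3, Markov's inequality and the Borel–Cantelli lemma give $\log(N_{\sigma_j}/N_{s_j})\le j^22^{j/2}$ for all large $j$. After the last use of the safeguard we have $\tau_{j+1}\le\sigma_j$. Hence, for all large $j$,
$$\log N_{\tau_{j+1}}\le\log N_{\tau_j}+Kj+j^22^{j/2}.$$
Summing shows that $\log s_j\le j^32^{j/2}$ for all large $j$.

By (12), $\operatorname{tr}\Sigma_{s_j}\le K2^{-j}$. Doob's inequality then gives
$$\mathbb E\Big[\mathbf 1\{s_j<\infty\}\sup_{t\ge s_j}\|\hat\theta_t-\theta^*\|^2\Big]\le K2^{-j}.$$
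By the Borel–Cantelli lemma again, this supremum is at most $j^22^{-j}$ for all large $j$.

For a large $t$, take the largest $j$ with $j^32^{j/2}\le\log t$. Then $t\ge s_j$ and $j^22^{-j}=(\log t)^{-2+o(1)}$, which proves the estimation bound. The maximizer is interior and $x(\cdot)$ is Lipschitz, so a greedy round has regret at most $K\|\hat\theta_t-\theta^*\|^2$. Summing over $t$ proves the regret bound. ∎

## Appendix F: Proof of Theorem 5

Choose the ball $\mathcal B$ so small that $\|H^{-1/2}MP\|\ge c$ on it and the eigenvalues of $H$ remain separated there.

*Upper bound.* Let $\sigma$ be the minimum of $\tau$ and the exit time from $\mathcal B$. Before $\sigma$ we have $C_t\succeq\mu I/2$. For a small constant $\kappa$, (9) then gives $\Psi_t=H_t^{-1/2}$, and Lemma 3 applies with $s=0$. Thus $\mathbb E\log(N_\sigma/\lambda^2)\le K\sqrt\lambda$. Markov's inequality and (11) give the upper bound on $\log\tau$.

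*Lower bound.* For $\theta\in\mathcal B$ and $C/\mu$ in a fixed small neighborhood of $I$, the matrix $H^{-1/2}CH^{-1/2}$ has simple eigenvalues of order $\mu$. Its unit eigenvectors $\psi_1,\ldots,\psi_m$ can be chosen as smooth functions of $(\theta,C/\mu)$. Extend them smoothly with compact support, and define
$$Y^i_t=\psi_i^TH_t^{-1/2}D_t,\qquad Z_t^i=(Y_t^i,q_t)\in\mathbb R^2,\qquad W_t=\sum_{i=1}^m|Z_t^i|.$$

Let $\epsilon$ be small. Put $b=\epsilon\mu^{3/2}$ and $T=\lfloor\exp(\epsilon^2\mu^{-1/2})\rfloor$. Below, constants do not depend on $\epsilon$, and $\lambda$ is large in terms of $\epsilon$. Redefine $\sigma$ as the minimum of $T$ and the first time that
$$W_t>b,\qquad\text{or}\qquad\operatorname{tr}(C_0-C_t)>\epsilon\mu,\qquad\text{or}\qquad\hat\theta_t\notin\mathcal B.\tag{14}$$
All sums below run over $t<\sigma$. For such $t$ we have $\phi_t\asymp W_t\le b$, and (4) gives $q_t\le\omega_t+2|D_t|^2/\mu$. Hence
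$$\sum|D_t|^2\le3\epsilon\mu,\quad\sum q_t\le K\log T,\quad\sum q_t^2\le K\mu^2,\quad\sum\rho_t\le K\epsilon b.\tag{15}$$

Apply Lemma 1 with $\Psi=\psi_i^TH^{-1/2}$. Since $\psi_i$ is an eigenvector of $S_t$ and $|D_t|\phi_t\le K\mu q_t$, we obtain
$$Z^i_{t+1}=\frac{Z_t^i}{1+q_t}+Z^i_t\,\ell_t^T\xi_t+\Gamma_t\xi_t+O^*(\rho_t).\tag{16}$$
Here $\ell_t$ is $\nu_t/\sqrt{1+q_t}$ times the $i$th eigenvalue of $S_t$, so $|\ell_t|\asymp\mu$. The matrix $\Gamma_t$ is $\mathcal F_t$-measurable, with $\|\Gamma_t\|\le K\mu q_t$.

*The first event in (14).* Split a vector $\Delta$ into its signed component $\Delta_\parallel$ along $Z\neq0$ and its orthogonal component $\Delta_\perp$. Then
$$|Z+\Delta|\le|Z|+\Delta_\parallel+\frac{|\Delta_\perp|^2}{|Z|}+2|\Delta|\,\mathbf 1\{|\Delta|>|Z|/2\}.$$
Take $Z=Z_t^i/(1+q_t)$, and let $\Delta$ be the sum of the two terms of (16) that are linear in $\xi_t$. Then $\Delta_\parallel$ has conditional mean zero, $|\Delta_\perp|\le|\Gamma_t\xi_t|$, and $|\Delta|\le K\mu|Z||\xi_t|$. Since $|Z_t^i|\ge q_t$, it follows that
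$$\mathbb E_tW_{t+1}\le W_t+K\big(\mu^2q_t+\rho_t+e^{-c/\mu^2}\big).$$
Now $W_0=m\mu^2$ and $\mu^2\log T\le\epsilon b$. By (15), $\mathbb EW_\sigma\le K\epsilon b$. Hence $\mathsf P(W_\sigma>b)\le K\epsilon$.

*The second event in (14).* Squaring the first coordinate of (16), with the index $i$ omitted, gives
$$\mathbb E_tY_{t+1}^2\ge Y_t^2+c\mu^2Y_t^2-2q_tY_t^2-K\mu^2q_t^2-Kb\rho_t.$$
Since $|Y_t|\le b$,
$$2q_tY_t^2\le\tfrac c2\mu^2Y_t^2+Kb^2q_t^2/\mu^2.$$
By (16), $|Y_\sigma|\le b+K\mu b\,(1+\max_{t<T}|\xi_t|^2)$. Also $\mathbb E\max_{t<T}|\xi_t|^4\le K\log^2T\le K/\mu$, so $\mathbb EY_\sigma^2\le Kb^2$. Summing over $t$ and using (15) gives $\mu^2\,\mathbb E\sum Y_t^2\le Kb^2$. Adding over $i$ yields
$$\mathbb E\operatorname{tr}(C_0-C_\sigma)\le\mathbb E\sum|D_t|^2\le K\epsilon^2\mu.$$
So the second event has probability at most $K\epsilon$.

The third event is covered by (11). With probability at least $1-K\epsilon$, none of the three occurs by time $T$, and then $\tau>T$. Taking $K\epsilon\le\delta/2$ proves the lower bound on $\log\tau$.

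*Regret in the pricing problem.* Fix $\epsilon$ so that $\mathsf P(\sigma=T)\ge3/4$. For $t<\sigma$, choose an $\mathcal F_t$-measurable unit vector $v$ with $v^T\Omega x_t=0$, which is possible because $n\ge2$. Given $\mathcal F_t$, the directional derivative of the true revenue,
$$G_t=v^T\big(a^*+(B^*+B^{*T})x_t\big)=v^T\theta^*z_t+x_t^TB^*v,$$
is Gaussian with variance
$$(v^T\Omega v)q_t+(x_t^T\Omega x_t)(v^TC_tv)\ge c\mu.$$
Hence $G_t^2\ge c\mu$ with conditional probability at least $3/4$, for a smaller $c$.

When $\theta^*\in\Theta$, the regret of round $t$ equals $\frac12|H(\theta^*)^{-1/2}(a^*-H(\theta^*)x_t)|^2$, which is at least $cG_t^2$. Since $\mathsf P(\theta^*\notin\Theta)\le K\mu$,
$$\mathbb E\big[R_T\mathbf 1\{\theta^*\in\Theta\}\big]\ge c\mu T\Big(\frac9{16}-K\mu\Big).$$
As $\mu\asymp(\log T)^{-2}$ for this fixed $\epsilon$, the proof is complete. ∎
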